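# Price wars in a cartel-fringe model with a common deposit of unknown size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the game of Wiszniewska-Matyszkiel and Wrona, in which a cartel faces a continuum of firms pumping from one deposit, and ask what the cartel does if it does not know the size of that deposit. Demand is linear and the prior has a continuously differentiable hazard rate. We assume that a monopolist would charge the price of the renewable substitute, that the fringe cannot cover demand at that price, and that the price under market sharing exceeds the fringe's cost.

We prove a dichotomy. Either a Stackelberg equilibrium exists, and the cartel deters the fringe at most once, at the start. Or there is no equilibrium, and the best profit achievable with at most $n$ price wars falls short of the supremum by an amount of exact order $n^{-2}$. A nondecreasing hazard rate gives the first case. Every lognormal prior gives the second if the cartel's stock is large and the profit from deterrence lies in an explicit interval. When the substitute's price is also charged under sharing, we characterize the priors for which an equilibrium exists for all fringe costs and all cartel stocks.

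**Keywords:** nonrenewable resources, cartel and fringe, unknown reserves, price wars, Stackelberg equilibrium

## 1 Introduction

Cartel-fringe models of the oil market usually let the cartel know how much oil the fringe has. This is also the case in Wiszniewska-Matyszkiel and Wrona (2025), henceforth WW, where the fringe is a continuum of firms with wells in one deposit. No firm can save oil for itself by waiting, so all of them pump at capacity whenever the price exceeds their cost. The cartel may *deter* them, *share* the market with them, or *wait* until they run dry. WW compare these three classes of strategies and remark that the choice requires knowledge of every parameter.

However, a common deposit hides its own size. The output of such a fringe does not depend on how much oil is left. The cartel sees only that the wells have not yet run dry, and this is informative only while it lets them pump. We ask what the cartel does in this situation. In particular, will it start a price war *after* a period of sharing, which none of the three classes allows?

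Cartel-fringe models go back to Salant (1976). Gilbert (1978), Newbery (1981) and Groot et al. (2003) have studied the cartel as a leader, and Benchekroun et al. (2026) have recently compared Nash and Stackelberg equilibria in the presence of renewables. Kemp (1976) and Loury (1978) have considered an extractor who does not know his *own* stock, and we take from this literature the description of learning by a hazard rate. Falling oil prices have been explained by progress in substitutes (Jaakkola, 2017), by fringe investment and storage (Achdou et al., 2020), and by uncertainty about the response of shale supply (Fattouh et al., 2016). We know of no analysis of a leader who learns the size of a rival's common deposit.

We change the model of WW by making the fringe's stock random. Under assumptions (A1)–(A4) below, we obtain the following results.

- An equilibrium, if it exists, has no price war after sharing has begun. If none exists, every maximizing sequence of strategies has an unbounded number of price wars, and the loss from allowing only $n$ is of exact order $n^{-2}$ (Theorem 6).
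- If the hazard rate is nondecreasing, an equilibrium exists and the price never falls (Theorem 7).
- Suppose that a cartel with unlimited oil would initially prefer sharing to permanent deterrence. Then an equilibrium exists for every cartel stock if and only if this preference is never reversed by learning (Theorem 8).
- If the substitute's price is also charged under sharing, an ageing condition on the prior is necessary and sufficient for existence at all fringe costs and cartel stocks (Theorem 9).

The wars recur because each regime undermines itself. When the hazard rate is falling, sharing makes the cartel more pessimistic about outlasting the fringe, which favors deterrence. Deterrence stops the learning and uses up the cartel's oil, which favors sharing. Partial deterrence is a poor compromise, since it keeps the price low all the time.

Section 2 formulates the model and Section 3 discusses its assumptions. Section 4 contains the results and applies them to the calibration of WW. Section 5 concludes. Tools and longer proofs are in the appendices.

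## 2 Formulation of the model

Fringe firm $i\in[0,1]$ extracts $q_i^f\in[0,m_i^f]$ at unit cost $k^f$. The aggregate output is $Q^f$, and the aggregate capacity is $M=\int_0^1m_i^f\,di>0$. The cartel extracts $q\in[0,M^c]$ at unit cost $k^c$. Its initial stock $X>0$ is known, and its remaining stock is $x(t)$. The price is
$$p=\min\{\alpha-\beta(q+Q^f),\,b\},$$
where $b$ is the price of the substitute, $\beta>0$, $k^c<k^f<b<\alpha$ and $M^c\ge(\alpha-k^c)/\beta$. All firms maximize expected profit, discounted at rate $r>0$.

The common stock $S_0^f$ is random. We measure it in years of pumping at capacity and put
$$\tau=S_0^f/M,\qquad u(t)=\frac1M\int_0^tQ^f.$$
The deposit runs dry at the first time $T^f$ at which $u=\tau$, and this event is public. The fringe firms may or may not know $\tau$. We write
$$m=b-k^c,\quad q_L=\frac{\alpha-b}{\beta},\quad q_D=\frac{\alpha-k^f}{\beta},\quad \pi_L=mq_L,\quad \pi_D=(k^f-k^c)q_D .$$
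The subscript $L$ refers to limit pricing at $b$, and $D$ to deterrence. **Throughout the paper we assume:**

- **(A1)** $2b-k^c\le\alpha$.
- **(A2)** $M<q_L$.
- **(A3)** $2k^f-k^c<\alpha-\beta M$.
- **(A4)** $G(u):=\mathbb P(\tau>u)=\exp(-\int_0^u\eta)$, where the hazard rate $\eta\ge0$ is of class $C^1$ on $[0,\infty)$.

**Definition 1.**

(a) A *strategy* of the cartel is a measurable $q:\mathbb R_+\to[0,M^c]$ with $\int q\le X$. It is followed until $T^f$, after which the cartel acts as an optimal monopolist.

(b) $J(q)$ is the cartel's expected profit when the fringe firms play a Nash equilibrium given $q$. A *Stackelberg equilibrium* is a strategy attaining $J^*=\sup J$, together with this response.

(c) A strategy has *at most $n$ price wars* if the times at which it induces $p\le k^f$, should the deposit last, form a union of at most $n$ intervals up to a null set. The supremum of $J$ over such strategies is $J_n$.

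## 3 Discussion of the assumptions and of related methods

Condition (A1) is the limit-pricing condition in Proposition 3 of WW. Condition (A2) is imposed in their Section 4.4.3 and in their numerical work. Their Section 2 states the reverse inequality, which we do not treat. Condition (A3) guarantees that the sharing price exceeds $k^f$, as they also require. In their calibration, (A1)–(A3) hold for every $M\le27.5$. Condition (A4) excludes priors with bounded support, including a known stock.

WW exclude the outputs $q_D-M<q<q_D$, at which only part of the fringe can be active. We allow them, so nonexistence is not caused by a gap in the control set. Our equilibria and approximating strategies never use these outputs, so the theorems hold under either convention.

Richer strategies do not restore existence. Before $T^f$ a strategy generates only one history, so any feedback rule with a well-defined outcome is covered by Definition 1. A randomized strategy earns an average of values of $J$.

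Nonexistence and cycles in resource models are known to arise from increasing returns in extraction (Eswaran et al., 1983; Liski et al., 2001). Our costs are linear, and existence can be changed by changing the prior alone.

We use relaxed controls (Warga, 1972) and the integration by parts of Goh (1966). For upper bounds on the loss from approximating chattering or generalized controls in other settings, see Caponigro et al. (2013) and Guerra and Sarychev (2008). The step specific to this market is Lemma 4.

## 4 Analysis

### 4.1 The fringe game and the payoff of the leader

**Proposition 1.** *Before $T^f$, the equilibrium output of the fringe is, for a.e. $t$,*
$$Q^f=M\theta(q),\qquad \theta(q)=\min\{1,(q_D-q)^+/M\}.$$

*Proof.* As in WW, a single firm affects neither the price nor $T^f$. Whatever it knows, it pumps at capacity if $p>k^f$, stops if $p<k^f$, and is indifferent if $p=k^f$. Since $p-k^f$ has the sign of $q_D-q-Q^f$, the stated aggregate is the only consistent one. ∎

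Let $\pi(q)$ be the resulting flow profit of the cartel, and put
$$V(x)=\frac{\pi_L}{r}\bigl(1-e^{-rx/q_L}\bigr),\qquad v(x)=V'(x)=me^{-rx/q_L}.$$
A sole seller earns $mq$ for $q\le q_L$, and by (A1) its profit decreases beyond $q_L$. Its flow profit is therefore at most $\pi_L+(q-q_L)v=rV+qv$, with equality at $q_L$. Hence $V$ is the monopoly value, as in Proposition 3 of WW. Since the fringe can only lower the price,
$$R:=rV(x)+qv(x)-\pi(q)\ge0 .$$

**Proposition 2.** *A strategy that does not satisfy $q\ge q_L-M$ a.e. until the cartel's stock is exhausted can be strictly improved without adding price wars. For the remaining strategies, the planned exhaustion time $T$ is at most $X/(q_L-M)$, and*
$$J=V(X)-\int_0^TNR\,dt,\qquad N=e^{-rt}G(u).\tag{1}$$

*Proof.* Replace $q$ by $\max\{q,q_L-M\}$ until the stock runs out, at a time $\tilde T$. Up to $t_*=\min\{T^f,\tilde T\}$, neither the price nor the fringe's output changes. If $z$ extra barrels have been sold by then, they have earned at least $e^{-rt_*}mz$, and strictly more if $z>0$. The later loss is at most $e^{-rt_*}mz$, because $v\le m$ and no barrel earns more than $m$. As $\mathbb P(T^f>\tilde T)>0$, the first claim follows.

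Next, $\frac{d}{dt}(e^{-rt}V(x))=-e^{-rt}(R+\pi)$. So the realized profit is $V(X)-\int_0^{\min\{T,T^f\}}e^{-rt}R\,dt$. Taking expectations gives (1). ∎

From now on $q\in U=[q_L-M,M^c]$.

### 4.2 Extraction phases

The fringe pumps at capacity when $q\in I=[q_L-M,q_D-M]$, and $\pi$ is strictly concave on $I$. On $[q_D-M,q_D]$, both $\pi$ and $\theta$ are affine. Beyond $q_D$, we have $\theta=0$ and $\pi$ decreases.

For a shadow price $\lambda$, let $q_S(\lambda)$ maximize $\pi(q)-\lambda q$ on $I$. This is a Lipschitz function of $\lambda$. Put
$$\pi_S=\pi(q_S),\qquad H_S(\lambda)=\pi_S-\lambda q_S,\qquad H_D(\lambda)=\pi_D-\lambda q_D,$$
so that $H_S'=-q_S$. Let $q_0=q_S(0)$, $\pi_0=\pi(q_0)$ and $\lambda_b=2b-k^c-\alpha+\beta M$. For $\lambda\ge0$, (A1) and (A3) give
$$\beta q_S(\lambda)=m-\frac{\lambda_b+\min\{\lambda,\lambda_b\}}2,\qquad q_S\le q_0<\min\{q_L,\,q_D-M\},\qquad q_D<2q_L.\tag{2}$$
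In particular, $m(q_L-M)\le\pi_0<\pi_L$.

Two quantities govern the order of the phases. The first is the flow advantage of deterrence over sharing,
$$\Delta(\lambda)=\pi_D-\pi_S\ \ge\ \Delta_0:=\pi_D-\pi_0 .$$
For $\lambda>0$, we have $\Delta'(\lambda)=\lambda/(2\beta)$ if $\lambda\le\lambda_b$ and $\Delta'(\lambda)=0$ otherwise, taking the left derivative at $\lambda_b$. The second is the value of $R$ under deterrence,
$$\Gamma(x)=rV+q_Dv-\pi_D=(q_D-q_L)(a+v),\qquad a=\beta q_D-m>0 .$$

### 4.3 Candidates for the cartel's optimal strategy

We take the cartel's cumulative output $s=X-x\in[0,X]$ as the independent variable. Let
$$\omega(q)=\frac{(1,\theta(q),\pi(q))}{q},\qquad K=\operatorname{conv}\omega(U).$$
A *plan* is a measurable map $w:[0,X]\to K$. It determines $t$ and $u$ by $dt=w_1\,ds$ and $du=w_2\,ds$.

Writing $w=(1,\theta,\pi)/q$ defines average rates $(q,\theta,\pi)$, which are convex combinations of feasible triples. With these rates, $R\ge0$, and (1) defines $J(w)$. Plans with values in $\omega(U)$ are called *ordinary*, and they are the strategies retained in Proposition 2. The other plans describe infinitely fast alternation.

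The set of plans is weak\* sequentially compact. Weak\* convergence makes $t$ and $u$ converge uniformly, and $R\,dt=(rVw_1+v-w_3)\,ds$. So $J$ is weak\* continuous, and **an optimal plan exists**.

For any plan, define the continuation value $W$ and the value $\mu\ge0$ of draining the fringe by
$$N(V-W)=\int_t^TNR,\qquad N\mu=\int_t^T\eta NR .\tag{3}$$
Here and below, $\eta$ stands for $\eta(u)$ and dots denote time derivatives. Note that $\dot N=-(r+\theta\eta)N$ and $\dot v=rqv/q_L$.

**Proposition 3.** *For an optimal plan there is a Lipschitz function $\lambda>0$ with*
$$\dot\lambda=r\lambda+\theta\eta(\lambda-v),\qquad \lambda(T)=m,\qquad rW=\max\{H_S(\lambda)+\mu,\,H_D(\lambda)\}.\tag{4}$$
*Put $\sigma=H_S(\lambda)+\mu-H_D(\lambda)$. Almost everywhere,*
$$(q,\pi)=\theta\,(q_S,\pi_S)+(1-\theta)(q_D,\pi_D),$$
*with $\theta=1$ where $\sigma>0$ and $\theta=0$ where $\sigma<0$. The plan is ordinary if and only if $\theta\in\{0,1\}$ a.e. Moreover,*
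$$\frac{d}{dt}(N\sigma)=N\phi,\qquad \phi:=r\Delta(\lambda)-\eta\,\Gamma(x),\qquad \sigma(T)=\Gamma(0)>0.\tag{5}$$

*Proof.* See Appendix B.1. ∎

During a war $\Gamma$ grows, but $\Delta$ may grow too. The next lemma shows that $\Gamma$ has the higher growth rate, whatever the prior.

**Lemma 4.** *Along an optimal plan, at every time with $\sigma\le0$,*
$$\Delta(\lambda)>0\qquad\text{and}\qquad \frac{\lambda\Delta'(\lambda)}{\Delta(\lambda)}\le\frac12\cdot\frac{v}{a+v}.$$
*Consequently,*
$$\frac{d}{dt}\log\frac{\Delta}{\Gamma}=\frac{\Delta'}{\Delta}\dot\lambda-\frac{rq}{q_L}\cdot\frac{v}{a+v}\tag{6}$$
*is negative at almost every time at which $\sigma\le0$ and $\dot\lambda\le r\lambda q/q_D$.*

*Proof.* Let $\sigma(t_1)\le0$. The function $H_D-H_S$ has derivative $q_S-q_D\le-M$, and at $\lambda(t_1)$ it is at least $\mu\ge0$. So it has a unique zero $\bar\lambda$, and $\bar\lambda\ge\lambda(t_1)>0$. We claim that
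$$\psi:=\frac{\lambda}{v}\min\{1,\lambda/\bar\lambda\}\le1\quad\text{on }[0,T].$$
Where $\psi>1$ we have $\lambda>v$, so $\dot\lambda\ge r\lambda>0$ by (4). In particular, $\lambda\ne\bar\lambda$ at almost all such times. There are two cases.

- If $\lambda<\bar\lambda$, then $\dot\psi/\psi\ge2r-rq_D/q_L>0$ by (2).
- If $\lambda>\bar\lambda$, then $\sigma>0$. Hence $q=q_S$ and $\dot\psi/\psi\ge r-rq_S/q_L>0$.

So once $\psi$ exceeds 1, it stays above 1. Since $\psi(T)\le1$, the claim follows. At $t_1$ it gives $\lambda^2\le\bar\lambda v$.

From $\pi_D-\bar\lambda q_D=H_S(\bar\lambda)\ge\pi(q_S(\lambda))-\bar\lambda q_S(\lambda)$ we get
$$\Delta(\lambda)\ge\bar\lambda\,(q_D-q_S(\lambda))>0 .$$
If $\lambda>\lambda_b$, then $\Delta'=0$ and the required inequality holds. Otherwise (2) gives $\beta q_S\le m-\lambda$, and so
$$\beta\Delta\ge\bar\lambda(a+\lambda)\ge\frac{a\lambda^2}{v}+\lambda^2=2\beta\lambda\Delta'\,\frac{a+v}{v}.$$
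The statement about (6) follows because $q_L<q_D$. ∎

**Proposition 5.** *For every optimal plan there is $t_0\in[0,T)$ such that $\sigma<0$ on $[0,t_0)$, $\sigma\ge0$ on $[t_0,T]$, and $\theta>0$ a.e. on $(t_0,T)$.*

*Proof.* Suppose that $\sigma<0$ on an interval $(t_1,t_2)$ and $\sigma=0$ at both ends. By (5), $\phi(t_1)\le0\le\phi(t_2)$. On this interval $\theta=0$, so $\eta$ is constant, $q=q_D$ and $\dot\lambda=r\lambda$. By Lemma 4, $\phi/\Gamma=r\Delta/\Gamma-\eta$ is strictly decreasing there, a contradiction. Since $\sigma(T)>0$, the set $\{\sigma<0\}$ has the form $[0,t_0)$.

A Lipschitz function has derivative zero a.e. on its zero set. Applying this to $N\sigma$ and then to $\phi/\Gamma$ gives
$$\phi=0\quad\text{and}\quad r\frac{d}{dt}\frac{\Delta}{\Gamma}=\theta\,\eta'(u)\qquad\text{a.e. on }\{\sigma=0\}.\tag{7}$$
By Lemma 4, the second equality fails almost everywhere on the part of this set where $\theta=0$. So that part is null. ∎

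### 4.4 Equilibria and the number of price wars

**Theorem 6.** *Under (A1)–(A4), exactly one of the following holds.*

*(a) A Stackelberg equilibrium exists. In every equilibrium the cartel deters at price $k^f$ on an initial interval $[0,t_0)$, possibly empty. It then shares the market at prices above $k^f$ until one of the deposits is exhausted.*

*(b) No Stackelberg equilibrium exists. There are constants $0<c\le C$, depending on the parameters and the prior, such that*
$$\frac{c}{n^2}\le J^*-J_n\le\frac{C}{n^2}\qquad\text{for all }n\ge1 .$$

*Proof.* Appendix B.2 shows that $J_n\ge J(w)-C/n^2$ for an optimal plan $w$. Hence $J(w)=J^*$, and the equilibria are exactly the ordinary optimal plans. Their form follows from Propositions 3 and 5. If there are none, Appendix B.3 gives the lower bound. ∎

### 4.5 Comparison of priors

**Theorem 7.** *Under (A1)–(A4), if $\eta$ is nondecreasing, then an equilibrium exists, and in every equilibrium the price is nondecreasing in time.*

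*Proof.* Take an optimal plan. Since $R\ge0$ and $\eta$ is nondecreasing, (3) gives $\mu\ge\eta(V-W)$. On $\{\sigma=0\}$, Proposition 3 gives
$$\mu=\Delta-\lambda(q_D-q_S),\qquad r(V-W)=\Gamma-q_D(v-\lambda).$$
Almost everywhere on this set $r\Delta=\eta\Gamma$, by (7). Therefore
$$\eta\,q_D(v-\lambda)\ge r\lambda(q_D-q_S),$$
and (4) yields $\dot\lambda\le r\lambda q/q_D$. By Lemma 4, $\Delta/\Gamma$ has a negative derivative a.e. on this set. By (7), that derivative is nonnegative. So $\{\sigma=0\}$ is null and the plan is ordinary.

After $t_0$ we have $\dot\lambda=(r+\eta)(\lambda-\hat\lambda)$, where $\hat\lambda=\eta v/(r+\eta)$ is nondecreasing and less than $m$. If $\lambda<\hat\lambda$ at some time, this persists until $T$, contrary to $\lambda(T)=m$. So $\lambda$ is nondecreasing, and so is the sharing price. Once either deposit is exhausted, the price is $b$. ∎

For other priors, define
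$$\Lambda(u)=\mathbb E\bigl[e^{-r(\tau-u)}\,\big|\,\tau>u\bigr],\qquad \kappa=\frac{\pi_D-\pi_0}{\pi_L-\pi_0}.$$
A cartel with unlimited oil earns $[\pi_0+(\pi_L-\pi_0)\Lambda(u)]/r$ by sharing until the fringe runs dry, and $\pi_D/r$ by deterring forever. It weakly prefers sharing exactly when $\Lambda(u)\ge\kappa$.

**Theorem 8.** *Assume (A1)–(A4) and $\kappa\le\Lambda(0)$.*

*(a) If $\Lambda(u)\ge\kappa$ for all $u$, then an equilibrium exists for every $X$, and no equilibrium contains a price war.*

*(b) If $\Lambda(u)<\kappa$ for some $u$, then no equilibrium exists for any sufficiently large $X$. It is enough that $X>q_0u$ and*
$$\bar\ell+\frac{m(q_D-q_L)}{\pi_L-\pi_0}\min\bigl\{\bar\ell,\ e^{-r(X-q_0u)/q_L}\bigr\}<\kappa,\qquad \bar\ell:=\Lambda(u)+e^{-r(X/q_0-u)}.\tag{8}$$

*Proof.* See Appendix B.4. ∎

**Corollary.** *Assume (A1)–(A4), and let $\eta(u)\to0$ as $u\to\infty$, as for every lognormal prior. If $0<\kappa\le\Lambda(0)$, then case (b) of Theorem 6 holds for all large $X$. This applies in particular if $0<\kappa\le e^{-r\mathbb E\tau}$.*

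*Proof.* We have $\Lambda(u)\le r^{-1}\sup_{[u,\infty)}\eta\to0$. Jensen's inequality gives $\Lambda(0)\ge e^{-r\mathbb E\tau}$. ∎

**Theorem 9.** *Assume (A4) and $\alpha-\beta M\ge2b-k^c$, so that the sharing price is $b$ and (A1)–(A3) hold for every $k^f\in(k^c,b)$. An equilibrium exists for all such $k^f$ and all $X>0$ if and only if*
$$\Lambda(u)\ge\Lambda(0)\qquad\text{for all }u\ge0 .$$

*Proof.* See Appendix B.5. ∎

This condition is the "new better than used in the Laplace order" property of reliability theory (see Yue and Cao, 2001), required here at the single rate $r$.

### 4.6 The benchmark calibration

WW use the following values.

| $\alpha$ | $\beta$ | $b$ | $k^c$ | $k^f$ | $r$ | $X$ | $S_0^f$ |
|---|---|---|---|---|---|---|---|
| 225.5 | 4.3 | 102.5 | 18 | 62.5 | 0.028 | 1212 | 619.5 |

We keep them, treat 619.5 as the prior mean, and take $M=27$. Then
$$q_0\approx10.63,\quad\pi_0\approx485.7,\quad\pi_D\approx1686.9,\quad\pi_L\approx2417.1,\quad\kappa\approx0.622,$$
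and the coefficient of the minimum in (8) is less than $0.41$.

If $S_0^f$ is exponential, an equilibrium exists by Theorem 7.

Now let $S_0^f$ be exponential with mean 270 with probability $0.9$, and exponential with mean 3765 otherwise. The overall mean is again 619.5. The two components have constant values of $\Lambda$, about $0.781$ and $0.204$, so $\Lambda(0)>0.72>\kappa$. At $u=50$, the posterior weight of the first component is below $0.08$, so $\Lambda(50)<0.251$. Since $X/q_0>114$, we get $\bar\ell<0.418$. The left side of (8) is then below $0.59$, and **there is no equilibrium**.

Finally, for $M=10$ we have $\kappa\approx0.135$ and $e^{-r\mathbb E\tau}\approx0.176$. So every lognormal prior with mean 619.5, however small its variance, rules out an equilibrium once $X$ exceeds a threshold that depends on the prior.

## 5 Conclusions and further research

Under (A1)–(A4), a cartel that does not know the size of the common deposit either fights at most one price war, at the start, or has no optimal strategy. In the second case, any strategy with finitely many wars can be improved by one with more. The benchmark example shows that two priors with the same mean can lead to different cases.

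Theorems 7–9 do not decide every instance. For example, they leave open some nonmonotone hazard rates with $\kappa>\Lambda(0)$, although Theorem 6 still applies there. We have not estimated the constants $c$ and $C$. A further open case is $M\ge q_L$, where waiting may become a third competing regime.

## Appendix A. Methodology

For a plan $w$, put $g=(-rW,\mu,1)$. Since $T$ is bounded, $N$ is bounded away from zero and $g$ is Lipschitz in $s$, uniformly over plans. Weak\* convergence of plans implies uniform convergence of $g$.

**Lemma A.** *For any plans $w$ and $\tilde w$, with $N$ and $g$ computed along $w$,*
$$J(\tilde w)-J(w)=\int_0^XN\langle g,\tilde w-w\rangle\,ds+\mathcal E,\qquad |\mathcal E|\le C\|\tilde w-w\|_1^2 .$$
*Suppose in addition that $\tilde w-w=\Theta'\xi$, where $\xi$ is a Lipschitz vector function, $|\Theta'|\le1$ and $\Theta(0)=\Theta(X)=0$. Then $|\mathcal E|\le C\|\Theta\|_2^2$, where $C$ depends only on the model and the Lipschitz norm of $\xi$.*

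*Proof.* Put $\rho=rVw_1+v-w_3$ and $y=(\tilde t-t,\tilde u-u)$. By (A4), $N$ is a $C^2$ function of $(t,u)$, with $\nabla N=-N\cdot(r,\eta)$. Taylor's formula gives
$$J(w)-J(\tilde w)=\int\bigl[N(\tilde\rho-\rho)+\rho\,\nabla N\cdot y\bigr]ds+\int(\tilde\rho-\rho)\,\nabla N\cdot y\,ds+O(\|y\|_2^2).$$
By Fubini's theorem and (3), the first integral equals $-\int N\langle g,\tilde w-w\rangle\,ds$. The first bound follows from $\|y\|_\infty\le\|\tilde w-w\|_1$.

For the second bound, let $\bar\xi=(\xi_1,\xi_2)$. Then $y=\Theta\bar\xi+\zeta$, where $\zeta=-\int_0^s\Theta\bar\xi'$. So $y$, $\zeta$ and $\zeta'$ have $L^2$ norms $O(\|\Theta\|_2)$. The function $F=(rV\xi_1-\xi_3)\nabla N$ is Lipschitz in $s$, and the second integral equals
$$\int\Theta'\,F\cdot(\Theta\bar\xi+\zeta)=-\frac12\int(F\cdot\bar\xi)'\,\Theta^2-\int(F\cdot\zeta)'\,\Theta=O(\|\Theta\|_2^2).\qquad∎$$

From (3) we also have $\frac{d}{dt}(NW)=-N(\pi+\theta\eta V)$. Hence, along any plan and for constants $\hat\theta,\hat\pi$,
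$$\frac{d}{dt}\Bigl[N(\hat\pi+\mu\hat\theta-rW)\Bigr]=N\bigl[r(\pi-\hat\pi)+\theta\eta(rV-\hat\pi)-\hat\theta\eta R\bigr]\quad\text{a.e.}\tag{9}$$

## Appendix B. Proofs

### B.1 Proof of Proposition 3

By Lemma A and the convexity of $K$, an optimal plan maximizes $\langle g,\cdot\rangle$ over $K$ almost everywhere. Put
$$\lambda=\max_K\langle g,\cdot\rangle=\max_{q\in U}\frac{\pi(q)+\mu\theta(q)-rW}{q}.$$
This function is Lipschitz, and $\lambda(T)=\max\pi(q)/q=m$.

At almost every time, the derivative of the maximum $N\lambda$ is obtained by holding the maximizer fixed. So (9), with $(\hat\theta,\hat\pi)=(\theta,\pi)$, gives
$$\frac{d}{dt}(N\lambda)=\frac{N\theta\eta\,(rV-\pi-R)}{q}=-N\theta\eta v.\tag{10}$$
This is the differential equation in (4), and it shows that $\lambda>0$.

The function $\pi(q)+\mu\theta(q)-\lambda q$ has maximum $rW$ and the same maximizers as the ratio above. On $I$, its unique maximizer is $q_S(\lambda)<q_D-M$. It is affine on $[q_D-M,q_D]$ and strictly decreasing beyond $q_D$. So only $q_S$ and $q_D$ can maximize it, and the sign of $\sigma$ decides which. This proves everything except (5).

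Write $N\sigma=-N\Delta+N\lambda(q_D-q_S)+N\mu$. Since $H_S'=-q_S$, we may hold $q_S$ fixed when differentiating:
$$\frac{d}{dt}(N\sigma)=N\bigl[(r+\theta\eta)\Delta-\theta\eta v(q_D-q_S)-\eta R\bigr].$$
Substituting $R=\Gamma+\theta[\Delta-v(q_D-q_S)]$ gives $N\phi$. Finally, $H_S(m)=\mu(T)=0$ and $-H_D(m)=\Gamma(0)$. ∎

### B.2 The upper bound in Theorem 6

For any plan, put
$$\lambda_S=\max_{q\in I}\langle g,\omega(q)\rangle,\qquad\lambda_D=\langle g,\omega(q_D)\rangle .$$
The first maximum is attained only at $q_S(\lambda_S)$. Define
$$\xi=\omega(q_S(\lambda_S))-\omega(q_D),\qquad \Sigma=N\langle g,\xi\rangle=N(\lambda_S-\lambda_D).$$
The function $\xi$ is Lipschitz in $s$, uniformly over plans.

Let $w$ be optimal, and let $s_0$ correspond to $t_0$. Then $w=\omega(q_D)+\vartheta\xi$, with $\vartheta\in[0,1]$ and $\vartheta=0$ on $[0,s_0)$. On $[s_0,X]$ we have $\lambda=\lambda_S$ and $\Sigma=N\sigma/q_D\ge0$.

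Divide $[s_0,X]$ into $n$ equal cells. In each cell, replace $\vartheta$ by the function $\tilde\vartheta$ that is first 0, then 1, and has the same integral. The new plan is ordinary. It has at most $n$ wars, because the war in the first cell joins the opening one. The function $\Theta=\int_0^s(\tilde\vartheta-\vartheta)$ vanishes at $0$ and $X$, and $|\Theta|\le X/n$.

A cell that has been changed contains a zero of $\sigma$ in its interior. At that point $N\sigma$ has a local minimum, and by (5) its time derivative is Lipschitz. So $\Sigma=O(n^{-2})$ on the cell. By Lemma A, the payoff changes by $\int\Sigma\Theta'+O(\|\Theta\|_2^2)=O(n^{-2})$. ∎

### B.3 The lower bound in Theorem 6

Assume that no optimal plan is ordinary. Let $\mathcal C_n$ consist of the plans that take values in $\operatorname{conv}\omega([q_D-M,M^c])$ on a union of at most $n$ intervals, called wars, and in $\operatorname{conv}\omega(I)$ elsewhere. This set is weak\* compact, as one sees by passing to convergent endpoints. Let $w^n$ maximize $J$ on it. By Proposition 2, $J_n\le J(w^n)$.

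Suppose the lower bound fails. Since $J(w^n)$ is nondecreasing, $n^2(J^*-J(w^n))\to0$ along a sequence $n\to\infty$. Along a subsequence, $w^n$ converges weak\* to an optimal plan $w$.

As $w$ is not ordinary, there is $s_1\in(s_0,X)$ all of whose neighborhoods meet $\{\theta<1\}$ in positive measure. At $s_1$ we have $\sigma=0$, and hence $\lambda_S=\lambda_D=\lambda>0$. Also $\phi=0$ there, because $N\sigma$ has a local minimum.

We work in the window $[s_1-4h,s_1+4h]\subset(s_0,X)$, taking first $h$ small and then $n$ large. Unless stated otherwise, quantities now refer to $w^n$, with $q_S$, $\Delta$ and $\phi$ evaluated at $\lambda_S$. In the window, they are uniformly close to their values for $w$ at $s_1$. The constants $c_i,C_i>0$ do not depend on $n$.

**Step 1: the form of $w^n$.** By Lemma A, $w^n$ maximizes $\langle g,\cdot\rangle$ a.e. over the convex set allowed at $s$. Outside wars this gives $w^n=\omega(q_S)$.

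In the window, $\lambda_D>0$ and $\langle g,\omega(q_D-M)\rangle<\lambda_D$, since both inequalities hold for $w$ at $s_1$. The function $\pi(q)+\mu\theta(q)-\lambda_Dq-rW$ is therefore negative at $q_D-M$, zero at $q_D$, affine between these points and strictly decreasing afterwards. So $w^n=\omega(q_D)$ during wars in the window.

Merge touching wars and discard degenerate ones. Each endpoint in the window can be moved in either direction within $\mathcal C_n$. By Lemma A, $\Sigma=0$ at each such endpoint.

**Step 2: $\Sigma$ is uniformly concave during wars.** Formula (9) gives the following time derivatives.

| | $\frac{d}{dt}(N\lambda_S)$ | $\frac{d}{dt}(N\lambda_D)$ |
|---|---|---|
| war | $N\phi/q_S$ | $0$ |
| sharing | $-N\eta v$ | $-N\eta v-N\phi/q_D$ |

So in both regimes, with primes on $\Sigma$ denoting derivatives in $s$,
$$\Sigma'=\frac{N\phi}{q_Sq_D}=\frac{N\Gamma}{q_Sq_D}\Bigl(r\frac{\Delta}{\Gamma}-\eta\Bigr).\tag{11}$$
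Thus $\Sigma'$ is Lipschitz in the window, with a constant $C_1$.

During a war, $\eta$ is constant and $\dot\lambda_S=r\lambda_S+\phi/q_S$. Hence
$$\frac{d}{dt}\log\frac{\Delta}{\Gamma}=\frac{\Delta'}{\Delta}\Bigl(r\lambda_S+\frac{\phi}{q_S}\Bigr)-\frac{rq_D}{q_L}\cdot\frac{v}{a+v}.$$
By Lemma 4, the right side is negative for $w$ at $s_1$. Since $\Delta'$ is upper semicontinuous on $(0,\infty)$, it stays below a negative constant in the window.

In (11), the first factor is uniformly Lipschitz and bounded away from zero, and the bracket is as small as we wish. It follows that $\Sigma''\le-c_1$ during wars in the window, where we may take $c_1\le C_1$.

**Step 3: the total length of the wars.** For the limit plan, $w_2>0$ a.e. in the window by Proposition 5, while $w^n_2=0$ during wars there. So for large $n$, each of $[s_1-2h,s_1-h]$ and $[s_1+h,s_1+2h]$ contains some sharing.

Next, $w_1-w_2=(1-\theta)/q$ has a positive integral over $[s_1-h,s_1+h]$, while $w_1^n-w_2^n$ is bounded and vanishes outside wars. Hence the wars meeting this interval lie in $[s_1-2h,s_1+2h]$, and their lengths $l_j$ satisfy $\sum l_j\ge c_2$. There are at most $n$ of them, so Hölder's inequality gives
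$$\sum_j l_j^3\ge c_2^3/n^2 .$$

**Step 4: an improvement.** Consider one of these wars, of length $l$. By Steps 1 and 2, $\int\Sigma\ge c_1l^3/12$ over the war, and $\Sigma'\le-c_1l/2$ at its right end.

Put $\varepsilon=c_1/(2C_1)\le1/2$. The interval of length $\varepsilon l$ following the war lies in the window, and $\Sigma<0$ on it. It therefore contains no endpoint of a war and consists of sharing.

For $0<\delta\le\varepsilon$, set $\Theta'=\delta$ on each of these wars, $\Theta'=-\delta/\varepsilon$ on the interval following it, and $\Theta=0$ elsewhere. Then $w^n+\Theta'\xi$ is a plan, and $\|\Theta\|_2^2\le\delta^2\sum l_j^3$. Lemma A gives
$$J^*-J(w^n)\ge\Bigl(\frac{\delta c_1}{12}-C_2\delta^2\Bigr)\sum_jl_j^3 .$$
For a small fixed $\delta$, this is at least $c_3/n^2$, a contradiction. ∎

### B.4 Proof of Theorem 8

Suppose that an optimal plan has $\theta=1$ a.e. on $(t,T)$. We first bound $\sigma(t)$ from both sides. For a function $f$ of time, put
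$$E_tf=\frac{N(T)f(T)+\int_t^T\eta Nf}{N(t)},\qquad \ell=E_t1 .$$
The number $\ell$ is the expected discount factor until the first deposit is exhausted. With $u=u(t)$, this gives
$$\Lambda(u)\le\ell\le\Lambda(u)+e^{-r(T-t)},\qquad \int_t^TrN=N(t)(1-\ell).$$

By (10), $\lambda=E_tv\le m\ell$. Also $\lambda\le v$, because $N(v-\lambda)$ vanishes at $T$ and has derivative $-rNv(1-q_S/q_L)\le0$. By (5) and $\Delta\ge\Delta_0$,
$$\sigma(t)=E_t\Gamma-\frac1{N(t)}\int_t^TrN\Delta\ \le\ (\pi_L-\pi_0)(\ell-\kappa)+(q_D-q_L)\min\{m\ell,v\}.\tag{12}$$

For the lower bound, $H_S(\lambda)\ge\pi_0-\lambda q_0$ and $q_D-q_0>M$ give $\sigma>\mu+M\lambda-\Delta_0$. Under sharing,
$$R+Mv=\pi_L-\pi_S+(q_S+M-q_L)v\ge\pi_L-\pi_0,$$
and also $Mm\ge\pi_L-\pi_0$. By (3) and (10), $\mu+M\lambda\ge(\pi_L-\pi_0)\ell$. Hence
$$\sigma(t)>(\pi_L-\pi_0)(\Lambda(u)-\kappa).\tag{13}$$

(a) If $\sigma$ had a zero, (13) would fail at the last one. So $\sigma>0$ throughout, and every optimal plan is ordinary and has no war.

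(b) Suppose an equilibrium exists. If $t_0>0$, then $\sigma(t_0)=0$ and $u(t_0)=0$, which contradicts (13) and $\kappa\le\Lambda(0)$. So the cartel shares from the start. Then $u(t)=t$, $x(t)\ge X-q_0t$ and $T\ge X/q_0$.

Under (8), inequality (12) gives $\sigma<0$ at time $t=u$, contrary to Proposition 5. As $X\to\infty$, the left side of (8) tends to $\Lambda(u)<\kappa$, so (8) holds for all large $X$. ∎

### B.5 Proof of Theorem 9

Here $\lambda_b\le0$, so $q_S=q_L-M$ and $\Delta=\Delta_0$ along every optimal plan.

*Necessity.* Suppose $\Lambda(u)<\Lambda(0)$ for some $u$, so that $0<\Lambda(0)<1$. As $k^f$ runs over $(k^c,b)$, the profit $\pi_D$ moves continuously from $0$ to $\pi_L$, while $\pi_0$ and $\Lambda$ stay fixed. Choose $k^f$ with $\kappa=\Lambda(0)$ and apply Theorem 8(b).

*Sufficiency.* It is enough to show that, for an optimal plan, $\sigma$ has no zero in $(t_0,T)$. Suppose that $t_1$ is the last such zero. Put $u_1=u(t_1)$, which is positive by Proposition 5. Let $\Gamma_1=\Gamma(x(t_1))$ and $\nu(u)=e^{-ru}G(u)$.

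Almost everywhere after $t_0$, $\theta<1$ implies $\sigma=\phi=0$. So (5) gives $\frac{d}{dt}(\nu(u)\sigma)=\theta\nu\phi$. Since $\Gamma$ increases with time,
$$0\ge-\sigma(t_0)=\int_{t_0}^{t_1}\theta\nu\phi\,dt\ge\int_0^{u_1}\nu\,(r\Delta_0-\eta\Gamma_1)\,du .$$
We have $\int_0^{u_1}\nu(r+\eta)=1-\nu(u_1)>0$. By the hypothesis on $\Lambda$,
$$\int_0^{u_1}\nu\eta=\Lambda(0)-\nu(u_1)\Lambda(u_1)\le(1-\nu(u_1))\Lambda(u_1).$$
As $\Delta_0+\Gamma_1>\pi_L-\pi_0>0$, these relations imply $(\Delta_0+\Gamma_1)\Lambda(u_1)\ge\Delta_0$.

After $t_1$ we have $\theta=1$ and $\Gamma>\Gamma_1$. The equality in (12) then gives
$$0=\sigma(t_1)>\Gamma_1\ell-\Delta_0(1-\ell)\ge(\Delta_0+\Gamma_1)\Lambda(u_1)-\Delta_0\ge0,$$
a contradiction. ∎
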